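# The Communication Cost of Market Beta under Extreme Conditions

Claude

*Autonomous unpublished manuscript*

## Abstract

In the linear tail model, a bank's loss is linear in the market loss whenever the market loss is large. This paper studies estimation of the slope when the two series are stored on different machines that may exchange $B$ bits. The market law and the threshold are known, the market tail satisfies a polynomial growth condition, and the error law is unknown apart from a polynomial tail bound. Error is measured at fixed confidence. For slopes in $[0,2]$ and every sample size, we find the minimax error over all interactive protocols, up to constant factors in the error and in $B$. One message describing the largest market losses attains it. If only the bank sends, $B$ bits are worth at most order $B$ pooled observations. Suppose further that the market density is of Pareto type with index $\alpha$, the threshold is high, the bank's tail bound has index $\gamma\le\alpha$, the slope lies in $[1,2]$, and the sample is large enough. Then accuracy $\delta$ costs $(1+\alpha-\gamma)\log_2(1/\delta)+O(1)$ bits. For $\gamma<\alpha$, a bank sending alone needs order $\delta^{-\min(\alpha-\gamma,2)}$ bits.

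## Keywords

Heavy Tail, Market Beta, Distributed Statistical Inference, Communication Complexity, Minimax Rate

## 1. Introduction

Distributed statistical inference asks how much accuracy survives when data cannot be brought together. For extremes, Chen *et al.* (2022) [1] and Daouia *et al.* (2021) [2] combine local estimators of the tail index, and Zhu [3] averages local estimators of market beta. In these works each machine holds complete observations.

A second line of work lets the machines hold different coordinates of the same observations. Zhang and Berger (1988) [4] and Hadar and Shayevitz (2018) [5] estimate a Gaussian correlation from $B$ bits with variance of order $1/B$. Hadar *et al.* (2019) [6] prove that this is optimal over interactive protocols for Gaussian and binary pairs. Sahasranand and Tyagi (2020) [7] and Tan and Han (2026) [8] treat high-dimensional versions, and Liu (2021) [9] treats density estimation at a point. Hadar and Shayevitz also give a non-Gaussian family in which the variance decays like $2^{-\Omega(B)}$. We are not aware of a matching lower bound in that regime, or of a result that gives the optimal error in terms of the law of the regressor.

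Market beta under extreme conditions was studied by van Oordt and Zhou (2019) [10]. Let $X$ be the market loss, with continuous distribution function $F_X$, and let $Y$ be the loss of a bank. Write $Q_X(p)=F_X^{\leftarrow}(1-p)$, and fix $\bar p\in(0,1)$ with $u=Q_X(\bar p)>0$. The linear tail model is

$$Y=\beta X+\varepsilon\quad\text{for }X>u,\tag{1.1}$$

where $\varepsilon$ is independent of $X$ given $X>u$. No relation is imposed when $X\le u$.

Put $q(p)=Q_X(p\wedge\bar p)$. We assume that, for some $K\ge1$ and $\alpha>0$,

$$q(\lambda p)\le K\lambda^{-1/\alpha}q(p),\qquad 0<\lambda,p\le1.\tag{1.2}$$

This covers the Pareto, Student, lognormal, Laplace and normal laws. By Potter's bounds it also covers every regularly varying tail of index greater than $\alpha$. For the bank we assume that, for some $0<\gamma\le\alpha$,

$$P(|Y|>y)\le Ly^{-\gamma},\qquad P(|\varepsilon|>y\mid X>u)\le Ly^{-\gamma},\qquad y>0.\tag{1.3}$$

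Throughout, $F_X,\bar p,K,\alpha,\gamma,L$ are fixed and known, and $L\ge1$ is sufficiently large in terms of the others. Let $\mathcal P_0$ consist of all laws with marginal $F_X$ that satisfy (1.1) and (1.3) with $\beta\in[0,2]$. Let $\mathcal P_1$ be the subclass with $\beta\in[1,2]$.

The motivation in [3] is that banks cannot show their losses to one another. When $X$ is the loss of another institution, or a system loss held by a supervisor, this restriction separates $X$ from $Y$. Neither machine then has a single pair from which to compute a local estimate. The objective of this paper is to find how much the machines must exchange in that situation.

Let $(X_i,Y_i)$, $i\le n$, be i.i.d., and call $i$ a date. The *market* holds $X^n=(X_1,\dots,X_n)$ and the *bank* holds $Y^n$. They share a random seed independent of the data. In a $B$-bit *protocol* they exchange at most $B$ bits, in any number of rounds. One of them, fixed in advance, then computes $\hat\beta$ from its own data, the seed and the transcript.

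In a *market message*, only the market sends and the bank computes $\hat\beta$. A *bank report* is the reverse. A protocol has *accuracy* $\delta$ on a class if

$$P(|\hat\beta-\beta|\le\delta)\ge3/4$$

for every law in the class. Let $\Delta(n,B)$, $\Delta_X(n,B)$ and $\Delta_Y(n,B)$ be the infimal accuracies on $\mathcal P_0$ of protocols, market messages and bank reports, respectively.

Section 2 states the results, Section 3 evaluates them for common tails, and Section 4 contains the proofs.

## 2. Main Innovations and Results

The paper makes three contributions:

- One formula gives the optimal error for every market law satisfying (1.2), every sample size and every budget, up to constant factors in error and budget.
- For Pareto-type densities and $\beta\in[1,2]$, the cost is found to within a bounded number of bits. When $\gamma<\alpha$, reversing the direction of communication raises it exponentially.
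- The lower bounds treat moderate and extreme market losses separately. The former are controlled by an interactive data processing inequality with a sub-Gaussian constant, and the latter by an operator bound that does not depend on $n$.

Constants $c,C>0$, including those implicit in $\asymp$ and $O(\cdot)$, depend only on the fixed quantities of Section 1. Define

$$S(m,d)=\sum_{i=1}^d q(i/m)^2,\qquad J(n,B)=\max\Big\{S(m,d):1\le d\le m\le n,\ d\log_2\frac{em}{d}\le B\Big\}.$$

Thus $S(m,d)$ measures the information in the $d$ largest of $m$ market losses. The constraint is the cost of naming their dates.

✓ The optimal error of all protocols.

**Theorem 2.1.** *Under (1.1)–(1.3), for all integers $n\ge1$ and $B\ge2$,*

$$\Delta(n,B)\ge c\,J(n,B)^{-1/2},\qquad \Delta_X(n,CB)\le C\,J(n,B)^{-1/2}.$$

✓ The optimal error of bank reports.

**Theorem 2.2.** *Under (1.1)–(1.3), for all integers $n,B\ge1$ and $m=n\wedge B$,*

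$$\Delta_Y(n,B)\asymp S(m,m)^{-1/2}.$$

*This is also the order of the best accuracy on $\mathcal P_0$ from $m$ pooled pairs.*

✓ The number of bits for Pareto-type tails.

**Theorem 2.3.** *Assume in addition that $X$ has a density on $(u,\infty)$ and that, for some $a_1,a_2>0$,*

$$a_1x^{-1-\alpha}\le F_X'(x)\le a_2x^{-1-\alpha}\quad(x>u),\qquad u^\alpha\ge 2^{\alpha+4}a_2/\gamma.\tag{2.1}$$

*Put $\kappa=\alpha-\gamma$. For sufficiently small $\delta$, uniformly in $n\ge C\delta^{-\alpha}$, the least number of bits that gives accuracy $\delta$ is as follows.*

*(i) For protocols on $\mathcal P_1$, it is*

$$(1+\kappa)\log_2(1/\delta)+O(1).$$

*A deterministic market message attains this.*

*(ii) For protocols on $\mathcal P_0$, it is*

$$\max(\alpha,1+\kappa)\log_2(1/\delta)+O\big(\sqrt{\log(1/\delta)}\big).$$

*(iii) For bank reports on $\mathcal P_1$, it is of order $\log(1/\delta)$ if $\kappa=0$, and of order $\delta^{-\min(\kappa,2)}$ if $\kappa>0$.*

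Condition (2.1) holds for Pareto and Student laws when $\bar p$ is small. The protocol for (ii) is interactive, and we do not determine the best leading constant for a single market message on $\mathcal P_0$.

## 3. Examples

### 3.1. Comparison for Different Tails

Suppose $q(p)\asymp\log^{1/\theta}(e/p)$. The normal law has $\theta=2$ and the Laplace law has $\theta=1$. Then $S(m,d)\asymp d\log^{2/\theta}(em/d)$, so for $n\ge2^B$,

$$\Delta(n,B)\asymp B^{-\max(1/2,\,1/\theta)},\qquad \Delta_Y(n,B)\asymp B^{-1/2}.$$

Within this family, selecting extremes improves the rate exactly when the tail is heavier than the normal tail.

Now let $X$ have Student's law with four degrees of freedom, as in the simulations of [3]. For small $\bar p$, Theorem 2.3 gives the following costs on $\mathcal P_1$.

| Bank's tail index | All protocols | Bank reports |
|---|---|---|
| $\gamma=4$ | $\log_2(1/\delta)+O(1)$ | $\asymp\log(1/\delta)$ |
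| $\gamma=3$ | $2\log_2(1/\delta)+O(1)$ | $\asymp\delta^{-1}$ |
| $\gamma=2$ | $3\log_2(1/\delta)+O(1)$ | $\asymp\delta^{-2}$ |

### 3.2. The Cost of the Oracle Rate

Suppose $q(p)\asymp p^{-1/\alpha}$, so that $S(m,d)\asymp m^{2/\alpha}\sum_{i\le d}i^{-2/\alpha}$. For $C\log(en)\le B\le n$, the maximum in $J$ is attained, up to constants, at $m=n$ and $d\asymp B/\log(en/B)$. Hence

$$\Delta(n,B)\asymp\begin{cases}n^{-1/\alpha},&\alpha<2,\\ (n\log(1+d))^{-1/2},&\alpha=2,\\ d^{-1/2}(d/n)^{1/\alpha},&\alpha>2.\end{cases}$$

When $\alpha<2$, $O(\log n)$ bits therefore give the rate of the pooled sample. When $\alpha>2$, order $n$ bits are necessary. On $\mathcal P_0$, a bank report needs order $n$ bits for every $\alpha$.

## 4. Proof

We first prove five lemmas. Logarithms are natural unless marked, $D$ is relative entropy, and $I$ is mutual information. For a density $f$ with respect to a probability measure, $\mathcal E(f)=\int f\log f$. With $d_H^2(P,P')=\int(\sqrt{dP}-\sqrt{dP'})^2$, the total variation distance between $n$-fold products is at most $\sqrt n\,d_H$. Put $\phi_0(y)=e^{-|y|}/2$.

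For a fixed seed, the transcript $\Pi$ takes at most $2^B$ values. Each of its level sets is a rectangle $\{X^n\in A,\ Y^n\in A'\}$. We write $\mathrm{tv}(P,P')$ for the total variation distance between the laws of $\hat\beta$ under $P$ and $P'$.

An integer $k$ can be sent in $O(\log(2+|k|))$ bits. A message of mean length at most $b$ can be cut off after $20b$ bits, which adds at most $1/20$ to the failure probability.

In the first two lemmas, $P$ is a law of $(W,X,Y)$, where $W$ is auxiliary and may be constant. The law $\bar P$ has the same $(W,X)$ and $(W,Y)$ marginals, and makes $X$ and $Y$ independent given $W$. We write $dP/d\bar P=1+g$.

**Lemma 4.1.** *Suppose $|g|\le a(W,X)\le1/2$ and $E[\exp(a^2/\sigma^2)\mid W]\le2$. Then every $B$-bit protocol satisfies $\mathrm{tv}(P,\bar P)\le4\sigma\sqrt{B\wedge n}$.*

The reduction to one coordinate follows Liu *et al.* (2017) [11] and [6]. The one-coordinate estimate uses a weighted Pinsker inequality of the type proved by Bolley and Villani (2005) [12].

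*Proof.* Condition on the seed and on $W^n$. The pairs remain independent. Under $\bar P$, $X^n$ and $Y^n$ are independent given $\Pi$. The chain rule therefore gives

$$D(P_{\Pi Y^n}\|\bar P_{\Pi Y^n})\le R:=I(X^n;Y^n)-I(X^n;Y^n\mid\Pi),$$

and likewise for $(\Pi,X^n)$. Since $\bar E[g^2\mid W]\le\sigma^2$, we have $R\le n\sigma^2$. By Pinsker's inequality it remains to prove $R\le44\sigma^2B\log2$.

Let $\Gamma_i=(\Pi,X_{<i},Y_{>i})$. The chain rule gives $I(X^n;Y^n\mid\Pi)\ge\sum_iI(X_i;Y_i\mid\Gamma_i)$. Hence

$$R\le\sum_iR_i,\qquad R_i=I(X_i;Y_i)-I(X_i;Y_i\mid\Gamma_i).$$

Given $(X_{<i},Y_{>i})$, the vectors $X_{>i}$ and $Y_{<i}$ are independent. By the rectangle property, the likelihood of each value of $\Gamma_i$ is thus a function of $X_i$ times a function of $Y_i$.

Fix $i$ and drop it from the notation. Let $\tilde P$ be the law of $(X,Y,\Gamma)$ obtained by feeding independent $X,Y$, with the same marginals, into this channel. Under $\tilde P$, $X$ and $Y$ are also independent given $\Gamma$. Let $f,h$ be their conditional densities with respect to their marginals, and put

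$$g_h(x)=\int g(x,y)h(y)P_Y(dy),\qquad g_f(y)=\int g(x,y)f(x)P_X(dx).$$

The likelihood ratios of $(X,\Gamma)$ and $(Y,\Gamma)$ are $1+g_h$ and $1+g_f$. Expanding the logarithms and using $D\le\chi^2$, we obtain

$$R_i=D(P_{X\Gamma}\|\tilde P_{X\Gamma})+D(P_{Y\Gamma}\|\tilde P_{Y\Gamma})-D(P_\Gamma\|\tilde P_\Gamma)\le\tilde E\big[g_h(X)^2+g_f(Y)^2\big].$$

The variational formula for entropy gives $\int a^2f\le\sigma^2(\mathcal E(f)+\log2)$. As $g$ has mean zero in each variable, $|g_h|\le a\|h-1\|_1$. Also $\|h-1\|_1^2\le\min(4,2\mathcal E(h))$. Therefore

$$\int g_h^2f\le\sigma^2\big(4\mathcal E(f)+2\mathcal E(h)\big).$$

Similarly $|g_f|\le\int a|f-1|$, so the Cauchy–Schwarz inequality gives

$$g_f^2\le\int a^2(\sqrt f+1)^2\int(\sqrt f-1)^2\le2\sigma^2\big(\mathcal E(f)+2\log2\big)\min(2,\mathcal E(f))\le7\sigma^2\mathcal E(f).$$

Thus $R_i\le11\sigma^2[\tilde I(X;\Gamma)+\tilde I(Y;\Gamma)]$.

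We have $\tilde I(X;\Gamma)=\tilde I(X;\Gamma\mid Y)$. Moreover $P_{X|Y}\ge P_X/2$, and mutual information is nonnegative and concave in the input law. Restoring the index, we get

$$\tilde I(X_i;\Gamma_i)\le2I(X_i;\Gamma_i\mid Y_i)\le2I(X_i;\Pi\mid X_{<i},Y^n).$$

These terms sum to at most $2B\log2$. The terms $\tilde I(Y_i;\Gamma_i)$ are bounded in the same way, with the dates in reverse order. This proves the bound on $R$. $\square$

**Lemma 4.2.** *Suppose there is a set $H$ such that $P(X\in H\mid W,Y)\le s$, $|g|\le a(W,X)$ for $X\notin H$, and $E[a^21_{\{X\notin H\}}\mid W]\le s$. Then $\mathrm{tv}(P,\bar P)\le2\sqrt{sB}$ for every $B$-bit bank report, and $\mathrm{tv}(P,\bar P)\le2\sqrt{sn}$ for every estimator based on the pooled sample.*

*Proof.* The second claim follows from $d_H^2(P,\bar P)\le\bar E[g^2;X\notin H]+2P(X\in H)\le3s$.

For the first, condition on the seed and on $W^n$. The channel from $Y$ to $X$ maps a density $h$ to $k(x)=\int(1+g(x,y))h(y)P_Y(dy)$. Let $\Phi(v)=v\log v-v+1\ge0$. Jensen's inequality gives $\int_H\Phi(k)\le s\mathcal E(h)$. Outside $H$, we have $\Phi(k)\le(k-1)^2\le2a^2\mathcal E(h)$. Hence $\mathcal E(k)\le3s\mathcal E(h)$.

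The argument of Ahlswede and Csiszár (1986) [13] now gives

$$I(\Pi;X^n)=\sum_iI(\Pi,X_{<i};X_i)\le3s\sum_iI(\Pi,X_{<i};Y_i)\le3s\sum_iI(\Pi,Y_{<i};Y_i)\le3sB\log2.$$

Under $\bar P$, $\Pi$ and $X^n$ are independent with the same marginals. Pinsker's inequality completes the proof. $\square$

For a law of $(X,Y)$, let $Th=E[h(Y)\mid X]$, viewed as an operator between the marginal $L^2$ spaces. Its norm on mean-zero functions is the maximal correlation. The next lemma adapts the tensorization of Witsenhausen (1975) [14] to a difference of operators.

**Lemma 4.3.** *Let $P,P'$ have the same marginals, maximal correlations at most $3/4$, and $\|T-T'\|\le\eta$. For every $n$ and every rectangle,*

$$|P^n(A\times A')-P'^n(A\times A')|\le2\eta\sqrt{P_X^n(A)P_Y^n(A')}.$$

*Over $N$ disjoint rectangles, the right-hand sides sum to at most $2\eta\sqrt N$.*

*Proof.* Decompose each coordinate into constants and mean-zero functions. Both tensor powers respect the resulting orthogonal decomposition. On a component with $j$ mean-zero factors, telescoping bounds their difference by $j(3/4)^{j-1}\eta\le2\eta$. So $\|T^{\otimes n}-T'^{\otimes n}\|\le2\eta$. Apply this to indicators. The last claim follows from the Cauchy–Schwarz inequality. $\square$

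**Lemma 4.4.** *Let $0<p\le\min(\bar p,1/200)$, $t=q(p)$ and $0<\delta\le\min(2,1/(16t))$. Put $Z=X1_{\{u<X\le t\}}$ and $a=4\delta(Z+EZ)$. There are laws $P,P',\bar P$ with the same marginals, where $\bar P$ is the product law and $P,\bar P\in\mathcal P_0$ have slopes $\delta$ and $0$, such that:*

*(a) $|dP'/d\bar P-1|\le a\le1/2$;*

*(b) $P(X>t\mid Y)\le4p$, and $|dP/d\bar P-1|\le a+2p$ for $X\le t$;*

*(c) $\|T-T'\|^2\le12p$;*

*(d) $d_H^2(P,P')\le C\,E[1\wedge\delta^2X^2;\,X>t]$.*

*Proof.* We choose an error law whose large values imitate those of $\delta X$. Let $\nu$ be the law of $\delta X$ given $X>t$, and put

$$\phi=\sum_{j\ge0}2^{-j-1}\nu^{*j}*\phi_0.$$

Then $\nu*\phi\le2\phi$, and $\log\phi$ is 1-Lipschitz. Define

$$\phi_x(y)=\phi(y-\delta x1_{\{x>u\}}),\qquad \psi_x(y)=\phi(y-\delta x1_{\{u<x\le t\}}),\qquad r=p(\nu*\phi-\phi).$$

We have $|r|\le p\phi$ and $|\psi_X-\phi|\le2\delta Z\phi\le\phi/8$. Given $X=x$, let $Y$ have density $\phi_x$ under $P$ and $\psi_x+r$ under $P'$. Both laws give $Y$ the density $f=E\psi_X+r\ge\phi/2$.

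By (1.2), $P(X>yt)\le p(K/y)^\alpha$ for $y\ge K$. Hence $\nu(y,\infty)$ and $P(\delta X>y)$ are at most $(K/y)^\alpha$, and $\nu^{*j}(y,\infty)\le j(Kj/y)^\alpha$. So $P$ and $\bar P$ satisfy (1.3), with a constant independent of $p$ and $\delta$.

Parts (a) and (b) follow from the bounds on $\psi_x$, $r$ and $f$, together with $P(X>t\mid Y)=p(\nu*\phi)/f$.

For (c), the function $(T-T')h$ is the centered version of $1_{\{x>t\}}\int(\phi_x-\phi)h$. Its squared norm is at most

$$2p\int(\nu*\phi+\phi)h^2\le12p\int fh^2.$$

For (d), $\phi_x=\psi_x$ when $x\le t$. When $x>t$, we have $\psi_x=\phi$ and $d_H^2(\phi_x,\phi)\le\min(2,\delta^2x^2/4)$. Finally, $\nu*\phi\le2\phi$ and convexity give

$$d_H^2(\psi_x,\psi_x+r)\le2\int\frac{r^2}{\phi}\le12p^2d_H^2(\nu*\phi,\phi)\le12p\,E[d_H^2(\phi_X,\phi);X>t].$$

The triangle inequality proves (d). $\square$

**Lemma 4.5.** *For $1\le d\le m\le n$, a market message of $Cd\log_2(em/d)$ bits has accuracy $CS(m,d)^{-1/2}$ on $\mathcal P_0$. A bank report of $Cm$ bits has accuracy $CS(m,m)^{-1/2}$.*

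The idea of sending the dates of large observations is from [5].

*Proof.* Let $\lambda$ be a large constant and put $d_1=\min(d,\lfloor m\bar p/(4\lambda)\rfloor)$. If $d_1=0$, then $m$ is bounded and $\hat\beta=1$ suffices. Otherwise $d_1\ge cd$, so $S(m,d_1)\ge cS(m,d)$. Put

$$r=\lambda d_1/m\le\bar p/4,\qquad s=K\lambda^{1/\alpha}S(m,d_1)^{-1/2}.$$

We obtain accuracy $s$, and may assume $s\le1$.

Call a date $i\le m$ *high* if $X_i>q(r)$, and a *reference* date if $u<X_i\le q(\bar p/2)$. By Chebyshev's inequality, reference dates outnumber high dates with probability at least $1-4/\lambda$. Pair the $l$-th high date $i_l$ with the $l$-th reference date $j_l$, and set

$$D_l=X_{i_l}-X_{j_l}\ge cX_{i_l},\qquad w_l=1\wedge s2^{\lfloor\log_2X_{i_l}\rfloor}.$$

By (1.2), the sum of $1\wedge s^2X_i^2$ over the high dates has mean

$$m\int_0^r\big(1\wedge s^2q(v)^2\big)\,dv\ge\lambda\sum_{i\le d_1}\big(1\wedge s^2q(\lambda i/m)^2\big)\ge\lambda.$$

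Its variance is at most its mean. Hence $\sum w_l^2\ge\lambda/8$ with probability at least $1-4/\lambda$.

Let $\rho=q(\bar p/4)-q(\bar p/2)>0$. Using independent shared uniform variables $U_i$, round $X_i$ to $\tilde X_i=\rho(\lfloor X_i/\rho+U_i\rfloor-U_i)$. The rounding errors are i.i.d. uniform on $(-\rho,0]$ and independent of the data. The market sends the two sets of paired dates and the integers that determine the weights and rounded values. The bank takes $\hat\beta$ to be the zero of

$$\Psi(b)=\sum_lw_l\tanh\big(Y_{i_l}-Y_{j_l}-b(\tilde X_{i_l}-\tilde X_{j_l})\big).$$

This function is strictly decreasing, because $D_l>\rho$.

At $b=\beta\pm s$, the $l$-th argument equals $\xi_l\mp sD_l$. Given $X^n$, the $\xi_l$ are independent and symmetric, and $P(|\xi_l|\le C)\ge1/2$ by (1.3). For $v\ge0$, it follows that

$$E\tanh(\xi_l+v)=\tfrac12E[\tanh(\xi_l+v)-\tanh(\xi_l-v)]\ge c(1\wedge v).$$

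So $\mp\Psi(\beta\pm s)$ has conditional mean at least $c\sum w_l^2$, with $c$ independent of $\lambda$, and conditional variance at most $\sum w_l^2$. The total failure probability is $O(1/\lambda)$. Fix $\lambda$ so that it is below $1/5$.

The number $N$ of high dates has mean $mr$. The two sets cost $O(1+N\log(em/N))$ bits. By (1.2), $E[\log(2+X)\mid X>q(r)]\le C\log(e/r)$. By concavity, the mean length of the message is at most $Cmr\log(e/r)\le Cd\log_2(em/d)$.

For the bank report, take $d=m$ and let the bank round and send $Y_1,\dots,Y_m$. The mean length is $O(m)$ by (1.3). The market uses $\Psi$ with rounded $Y$ and exact $X$, and the same analysis applies. $\square$

**Proof of Theorem 2.1.** The upper bound is Lemma 4.5. For the lower bound write $J=J(n,B)$, and distinguish two cases.

- If $n\ge2^B/e$, take $m=\lfloor2^B/e\rfloor$ and $d=1$.
- Otherwise take $m=n$, and let $d\le n$ be maximal with $d\log_2(en/d)\le B$.

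In both cases, $b=d\log_2(em/d)$ satisfies $(B\wedge n)/2\le b\le B$.

Set $p=c_0d/m$ and $\delta=c_1J^{-1/2}$. We choose $c_0$ small first, and then $c_1$. Constants that depend on $c_0$ are denoted by $C_*$. Since $q(p)\le C_*q(d/m)\le C_*\sqrt J$ and $J\ge u^2$, Lemma 4.4 applies.

We first compare $P'$ with $\bar P$. For $d/m\le v\le1$, put $d'=\lfloor b/\log_2(e/v)\rfloor\ge1$ and $m'=\lfloor d'/v\rfloor$. Since $v\log(e/v)$ is increasing, $m'\le m$. Also $v\le d'/m'\le2v$, so $(m',d')$ is admissible in $J$. Hence

$$J\ge d'q(d'/m')^2\ge\frac{cb\,q(v)^2}{\log(e/v)}.$$

Using (1.2) for $p\le v\le d/m$, we conclude that $q(v)^2\le C_*(J/b)\log(e/v)$ on $[p,1]$.

Write $X=Q_X(U)$ with $U$ uniform. Then $Z\le q(U)1_{\{U\ge p\}}$ almost surely, so $a^2\le C_*\delta^2(J/b)\log(e/U)$. Lemma 4.1 applies with constant $W$ and $\sigma^2=C_*\delta^2J/b$. It gives $\mathrm{tv}(P',\bar P)\le C_*c_1$.

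We next compare $P$ with $P'$ on the event $E=\{\hat\beta>\delta/2\}$. For each seed, $E$ is a union of at most $2^B$ disjoint rectangles. By Lemma 4.4(a) and (c), the two maximal correlations are at most $1/2+\sqrt{12p}\le3/4$. In the first case, Lemma 4.3 gives

$$|P(E)-P'(E)|\le2\sqrt{12p2^B}\le C\sqrt{c_0}.$$

In the second case, Lemma 4.4(d) and (1.2) give

$$n\,d_H^2(P,P')\le Cc_0+Cn\delta^2\int_{c_0/n}^{c_0d/n}q(v)^2dv\le Cc_0+C_*\delta^2S(n,d)\le Cc_0+C_*c_1^2.$$

In either case $|P(E)-\bar P(E)|\le C\sqrt{c_0}+C_*c_1<1/2$. Accuracy $\delta/3$ would require $P(E)\ge3/4$ and $\bar P(E)\le1/4$, which is impossible. $\square$

**Proof of Theorem 2.2.** Apply Lemma 4.5 with $m'=\min(n,\lfloor B/C\rfloor)$. If $m'=0$, then $m$ is bounded and $\hat\beta=1$ suffices. Otherwise $m/m'$ is bounded, and (1.2) gives

$$S(m,m)\le K^2(m/m')^{1+2/\alpha}S(m',m').$$

This proves the upper bound, for pooled data as well.

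For the lower bound, apply Lemma 4.4 with $p=c_0/m$ and $\delta=c_1S(m,m)^{-1/2}$. By (1.2), $q(p)^2\le C_*S(m,m)$ and $mEZ^2\le m\int_p^1q^2\le C_*S(m,m)$. By part (b), Lemma 4.2 holds with $H=(t,\infty)$ and

$$s=4p+E(a+2p)^2\le(Cc_0+C_*c_1^2)/m.$$

For small $c_0$ and $c_1$, we get $\mathrm{tv}(P,\bar P)<1/2$, both for bank reports and for $m$ pooled pairs. Thus accuracy $\delta/3$ is impossible. $\square$

**Proof of Theorem 2.3.** We prove the upper bounds first.

Choose $C_0\ge1$ with $P(|\varepsilon|>C_0\mid X>u)\le1/20$ throughout $\mathcal P_0$, and put $t=(2C_0+2)/\delta$. Let $i_*$ be the first date with $X_i>t$, extending the sample if necessary. For a large constant $C_1$, with probability at least $9/10$,

$$i_*\le C_1t^\alpha,\qquad X_{i_*}\le C_1t,\qquad|\varepsilon_{i_*}|\le C_0.\tag{4.1}$$

We may assume $n\ge2C_1t^\alpha$. For small $\delta$ we have $P(X\le t)\ge1/2$, and hence

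$$P(Y_i>y\mid i_*)\le2Ly^{-\gamma}\qquad(i\ne i_*).\tag{4.2}$$

*Upper bound in (i).* We shorten the date using the bank's own data, as is done for Gaussian pairs in [6]. The market sends $\lceil X_{i_*}\rceil$ and $i_*\bmod N$, where $N=\lceil C_2t^\kappa\rceil$. On (4.1), this takes $(1+\kappa)\log_2t+O(1)$ bits. The bank finds the first date $i$ in that residue class with $Y_i>t/2$, and outputs $Y_i/\lceil X_{i_*}\rceil$.

On (4.1), the date $i_*$ qualifies because $\beta\ge1$, and it gives error at most $\delta$. By (4.2), an earlier date qualifies with probability at most $Ct^{-\gamma}Ei_*/N\le C/C_2$. Take $C_2$ large.

*Upper bound in (ii).* Let $\ell=\lceil\log_2(C_1t^\alpha)\rceil$ and $k=\lceil\sqrt\ell\,\rceil$. The market reveals the $\ell$ binary digits of $i_*-1$ in blocks of $k$. After each block, let $G$ be the number of dates consistent with the digits sent. The bank replies with one bit. It says "stop" if $G=1$, or if a consistent date has

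$$Y_i>y_G:=(40LkG)^{1/\gamma}.$$

By (4.2), the probability that a consistent date other than $i_*$ ever exceeds the current threshold is at most $1/20$. Otherwise the bank knows $i_*$ when it stops.

If it stops after the first block, put $z=t$. If it stops later, put $z=\min(t,y_{2^kG})$; the previous reply then shows that $Y_{i_*}\le y_{2^kG}$. In both cases $\beta t\le(C_0+2)z$ on (4.1). The market rounds $X_{i_*}$ up to a multiple $\tilde X$ of $t/z$ and sends it in $\log_2z+O(1)$ bits. Then

$$|Y_{i_*}/\tilde X-\beta|\le(C_0+\beta t/z)/t\le\delta.$$

A stop after the first block costs $\log_2t+O(k)$ bits in total. A later stop costs at most

$$\ell-\log_2G+\min(\log_2t,\gamma^{-1}\log_2G)+O(k)\le\max(\alpha,1+\kappa)\log_2t+O(k).$$

*Upper bound in (iii).* If $\kappa\ge2$, use Theorem 2.2 and $S(m,m)\ge mu^2$. If $\kappa=0$, the bank sends $(i,\lfloor Y_i\rfloor)$ for every $i\le C_1t^\alpha$ with $Y_i>t/2$. The mean length is $O(\log t)$, and the market outputs $\lfloor Y_{i_*}\rfloor/X_{i_*}$.

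Let $0<\kappa<2$. Fix $C_3=2^{j_0}\ge\max(u,2C_0)$, and let $j_1$ be minimal with $C_32^{-j_1}\le\delta$. For $j_0<j\le j_1$, put

$$m_j=\lceil C_4(j_1-j+1)2^{j\alpha}\rceil\le n,\qquad A_j=\{i\le m_j:Y_i>2^{j-1}\}.$$

The bank sends residues on $A_j$ without describing $A_j$, in the manner of a Bloomier filter [15]. The seed contains a sequence of independent uniform maps from $\{1,\dots,m_j\}$ to the integers modulo $12C_3$. The bank sends the index of the first map that agrees with $\lfloor Y_i\rfloor$ modulo $12C_3$ on $A_j$. This index is geometric with mean $(12C_3)^{|A_j|}$. The mean total length is therefore at most

$$C\sum_j(1+E|A_j|)\le C\sum_j(j_1-j+1)2^{j\kappa}\le C\delta^{-\kappa}.$$

The market starts from $b_{j_0}=1$. Suppose that $|b_{j-1}-\beta|\le C_32^{-(j-1)}$. For each $i\le m_j$ with $2^j<X_i\le2^{j+1}$, it finds the integer nearest to $b_{j-1}X_i$ that has the residue given by the map, and divides this integer by $X_i$. Let $b_j$ be the median of these ratios.

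If $|\varepsilon_i|\le C_0$, then $i\in A_j$ and $|\lfloor Y_i\rfloor-b_{j-1}X_i|\le5C_3$. The integer found is then $\lfloor Y_i\rfloor$, and the ratio is within $C_32^{-j}$ of $\beta$. By (2.1) and Chernoff's bound, such dates form a strict majority except with probability $\exp(-cC_4(j_1-j+1))$. For large $C_4$ these probabilities sum to less than $1/20$. Induction gives $|b_{j_1}-\beta|\le\delta$.

*A family with fixed marginals.* We turn to the lower bounds, with a new choice of $t\ge u$. Let $\Lambda$ be the law with density $\gamma u^\gamma v^{-1-\gamma}$ on $(u,\infty)$. By (2.1), for every $b\in[1,2]$,

$$P(X>u,\ bX\in dv)\le\tfrac1{16}(u/v)^\kappa\Lambda(dv).\tag{4.3}$$

In particular, $\bar p\le1/16$.

For $b,b'\in[1,2]$, define a law $P_{b',b}$ as follows. Set $V=b'X$ when $u<X\le t$, and $V=bX$ when $X>t$. When $X\le u$, draw $V$ independently of $X$ so that its overall law is $\Lambda$; this is possible by (4.3). Finally, let $Y=V+\zeta$, where $\zeta$ is independent with density $\phi_0$.

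All these laws have the same marginals, and $P_{b,b}\in\mathcal P_1$ has slope $b$. They satisfy

$$P(X>u\mid Y)\le\tfrac18,\qquad P(X>t\mid Y)\le\tfrac1{16}(u/t)^\kappa.$$

For $h\in L^2(P_X)$ and $h_0=E[h(X)\mid X\le u]$, we have

$$E[h(X)\mid Y]=h_0+E[(h-h_0)1_{\{X>u\}}\mid Y],\qquad E[(h-h_0)^2;X>u]\le2Eh^2.$$

By the conditional Cauchy–Schwarz inequality, every maximal correlation is at most $1/2$. Under $P_{b',b}$ and $P_{b',b'}$, these conditional expectations differ only through the part $X>t$. The same inequality shows that the operators of these two laws differ in norm by at most

$$\eta=(u/t)^{\kappa/2}.\tag{4.4}$$

We also need to change the slope below $t$. Suppose $|b-b'|t\le1/8$. Start from $P_{b,b}$ with $W=V$, so that $X$ and $Y$ are independent given $W$. Let $\pi(w)=P(X>u\mid W=w)$. For $bu<w\le bt$, replace the conditional density $\phi_0(y-w)$ of $Y$ by

$$\phi_0(y-b'w/b)\ \text{ if }X>u,\qquad\frac{\phi_0(y-w)-\pi(w)\phi_0(y-b'w/b)}{1-\pi(w)}\ \text{ if }X\le u.\tag{4.5}$$

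This preserves the laws of $(W,X)$ and $(W,Y)$. On the modified range, the likelihood ratio $1+g$ satisfies

$$|g|\le a:=2|b-b'|\frac wb\big(1_{\{X>u\}}+2\pi(w)\big)\le\tfrac12,\tag{4.6}$$

and elsewhere $g=0$. The new law agrees with $P_{b',b}$ on $\{X>u\}$, has the same $Y$ marginal, and makes $Y$ independent of $X$ given $X\le u$. Its $(X,Y)$ marginal is therefore $P_{b',b}$.

*Lower bound in (i).* Consider a protocol of accuracy $\delta$. We may assume $B\le(1+\kappa)\log_2(1/\delta)$. Take $M\asymp1/\delta$ slopes in $[1,2]$, spaced $3\delta$ apart, with $M$ divisible by four. Divide them into consecutive groups of four, and let $b'$ be the first slope in the group of $b$. The events $E_b=\{|\hat\beta-b|\le\delta\}$ are disjoint.

We claim that $t$ can be chosen so that $P_{b',b}(E_b)\ge1/2$ for every $b$. If $\kappa=0$, take $t=u$, so that $P_{b',b}=P_{b,b}$. If $\kappa>0$, take $t=c_2/\delta$. By (4.3), $\pi(w)\le e^{-\ell_w}$ with $\ell_w=\log(16(w/u)^\kappa)$. Hence

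$$E\big[\exp\big(\ell_w(1_{\{X>u\}}+2\pi(w))^2/4\big)\mid W=w\big]\le2.$$

By (4.6), Lemma 4.1 applies with

$$\sigma^2=C\delta^2\sup_{u<w\le2t}\frac{w^2}{\ell_w}\le\frac{Cc_2^2}{\log(1/\delta)},$$

provided that $\delta$ is small in terms of $c_2$. Thus $\mathrm{tv}(P_{b',b},P_{b,b})\le Cc_2\le1/4$ for small $c_2$, which proves the claim.

By disjointness within each group, $\sum_bP_{b',b'}(E_b)\le M/4$. For each seed, the events $E_b$ together consist of at most $M2^B$ disjoint rectangles. Since all the marginals agree, Lemma 4.3 and (4.4) give

$$\frac M4\le\sum_b\big[P_{b',b}(E_b)-P_{b',b'}(E_b)\big]\le2\eta\sqrt{M2^B}.$$

Therefore $2^B\ge M/(64\eta^2)\ge c\delta^{-1-\kappa}$.

*Lower bound in (ii).* Part (i) supplies the constant $1+\kappa$, because $\mathcal P_1\subset\mathcal P_0$. Every admissible pair in $J$ satisfies $d\le B$, $m\le d2^{B/d}$ and $S(m,d)\le Cdm^{2/\alpha}$. Treating $d=1$ and $d\ge2$ separately gives $J(n,B)\le C2^{2B/\alpha}$. Theorem 2.1 now yields $B\ge\alpha\log_2(1/\delta)-C$.

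*Lower bound in (iii).* For $\kappa=0$, use (i). For $\kappa>0$, take $b=1$, $b'=1+3\delta$ and $t=1/(24\delta)$. Under $P_{1,1}$, set $W=V$ if $V\le t$, and $W=*$ otherwise.

We construct a second law with the same $(W,X)$. For $W\le t$, use (4.5). On $\{W=*\}$, either $X\le u$ or $X>t$. There put $Y=V'+\zeta$, with $V'=b'X$ if $X>t$. If $X\le u$, draw $V'$ independently of $X$ so that $V'$ given $W=*$ has law $\Lambda(\cdot\mid(t,\infty))$. This is again possible by (4.3).

As before, the second law has $(X,Y)$ marginal $P_{b',b'}$. The two laws share their $(W,X)$ and $(W,Y)$ marginals, so they have the same $\bar P$. We apply Lemma 4.2 to each, with $H=(t,\infty)$.

By (4.3), $P(X>t\mid W,Y)\le C\delta^\kappa$. On $\{W=*,X\le u\}$,

$$1+g=\frac{P(X\le u\mid W,Y)}{P(X\le u\mid W)},$$

so $|g|\le C\delta^\kappa$ there. For $W=w\le t$, (4.3) and (4.6) give

$$E[a^2\mid W=w]\le C\delta^2w^{2-\kappa}\le C\delta^{\min(\kappa,2)}.$$

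Lemma 4.2 thus holds with $s=C\delta^{\min(\kappa,2)}$. A bank report of accuracy $\delta$ must satisfy

$$\tfrac12\le\mathrm{tv}(P_{1,1},P_{b',b'})\le4\sqrt{sB}.$$

Hence $B\ge c\delta^{-\min(\kappa,2)}$. $\square$
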